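\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Self-Organizing Flows over Lossy Links:\\
Logarithmic Overhead for Arbitrary Interest Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the flow games of Hegde, Massouli\'e and Viennot, selfish users choose whom to follow and relay only the subjects that interest them. Equilibria are known to be efficient when interests are identical, or when they have a doubling geometry and users obey two additional rules. We show that neither geometry nor rules are needed once links are \emph{lossy}: each link passes each news item independently with a fixed probability $\theta\in(0,1)$, and a user may spend several links on one source.

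Let each user want at most $\sigma$ subjects, all of unit value. Suppose that a planner with reliable links can serve everybody while giving each user at most $d$ neighbors, followers included. Then, with a budget of $O(d\log(\sigma/\delta))$ lossy links per user, every equilibrium brings the average user a fraction $1-\delta$ of her subjects. Bandit learning gives a similar guarantee, averaged over polynomially many rounds. If links are instead sold at price $\theta\delta$, then for all interest sets every Nash equilibrium delivers each subject to each interested user with probability at least $1-\delta$, using $O(\log(\sigma/\delta))$ times the planner's minimum number of links.

The proofs rest on an entropy inequality for cascades. The logarithm is necessary. The overhead can be polynomial if links are reliable, or if budgets ignore the planner's followers.
\end{abstract}

\section{Introduction}

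A user of a social network reads a few accounts and passes on what she finds interesting. Her followers thereby obtain news from sources they have no time to read. Nobody designs this filtering network: each link is chosen by one person, for her own benefit.

Hegde, Massouli\'e and Viennot~\cite{HMV} introduced \emph{flow games} to ask when such choices disseminate information well. They proved that equilibria are nearly optimal if all users have the same interests, and that the price of anarchy is unbounded in general. They recovered efficiency, with logarithmic budgets of attention, when interests are balls in a sufficiently regular doubling metric. That result requires users to discard news from less expert sources and to give absolute priority to their nearest subjects. For further progress they suggested incentives or richer filtering rules.

One would like a guarantee that assumes only what a planner needs, namely that a good network \emph{exists}. We prove such a guarantee, without incentives or new rules, for users who miss some of what their contacts post. With reliable links the same statement is false.

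\subsection{Our results}

We let news spread by independent cascades~\cite{KKT}: each link passes each item with probability $\theta\in(0,1)$. A user may place several links on one source, which amounts to reading it more often. Interest sets are arbitrary. In this summary, each user wants at most $\sigma$ subjects, all of unit value. The theorems also allow unequal values, provided that the planner routes each subject to a user through users who value it at least as much as she does. Put
\[
C_\theta=\frac{1}{(1-\theta)\ln\frac1{1-\theta}},\qquad\text{so that } C_{1/2}<3 .
\]

Our main result, Theorem~\ref{th:budget}, concerns budgets. Suppose that some reliable network serves everybody and gives each user at most $d$ neighbors, followers included. With a budget of at least $C_\theta\, d\ln(e\sigma/\delta)$, the average user then misses at most a fraction $\delta$ of her subjects in every pure, mixed or correlated equilibrium. Users need not know the good network. The theorem also holds within any group of users who could serve themselves, whatever the others do. It applies to the time average of simple learning dynamics as well.

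Theorem~\ref{th:price} treats a variant proposed in~\cite{HMV}, where attention has a cost. At price $\theta\delta$ per link, every Nash equilibrium delivers each wanted subject with probability at least $1-\delta$. Its expected number of links is at most $2C_\theta\ln(e\sigma/\delta)$ times the least number with which a planner using reliable links can serve everybody. No condition on degrees is needed.

We then return to the metric games of~\cite{HMV}. With lossy links and subjects of bounded growth, both rules can be dropped at the cost of one more logarithmic factor in the budget.

Finally, we show that our hypotheses are needed. Below a logarithmic budget, \emph{all} Nash equilibria of a game with $d=3$ are inefficient. With reliable links, games with $n$ users and $d=4$ can have inefficient equilibria for budgets up to order $\sqrt n$. If the planner is charged for in-degrees only, a constant planner budget can coexist with inefficient equilibria at budget $n^{\Omega(1)}$, even with losses.

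\subsection{Related work}

The closest work is~\cite{HMV}, from which we take the game and the question. Jiang, Hegde, Massouli\'e and Towsley~\cite{JHMT} model attention by consultation rates and study delays. Games in which agents seek greedy routes~\cite{Gulyas,Berger,LM} resemble expertise filtering, and likewise rely on a given metric.

Our benchmark is essentially the topic-connected overlay of Chockler, Melamed, Tock and Vitenberg~\cite{CMTV}, who gave a centralized logarithmic approximation for its number of edges. Onus and Richa~\cite{OR} study its maximum degree, and hardness results appear in~\cite{AAR,Hosoda}. The Topiary protocol~\cite{Topiary} lets nodes learn their neighbors in such an overlay and is evaluated experimentally. We know of no earlier logarithmic guarantee for the equilibria of selfish users with arbitrary interest sets.

Network formation with unreliable links goes back to Bala and Goyal~\cite{BG}, whose agents do not filter by interest. Chen et al.~\cite{Chen} bound by $O(n\log n)$ the number of edges at equilibrium in a game with cascading attacks, by showing that a dense graph has a nearly useless edge. Our argument has a similar spirit, but must handle directed links shared among many subjects. That failures can remove bad equilibria was observed for congestion games by Meir et al.~\cite{Meir}.

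Several of our tools are classical. Bounding the probability of a cluster by that of its closed boundary is Peierls' argument (see~\cite{Grimmett}). Comparing equilibria with an optimum that has fewer resources follows Roughgarden and Tardos~\cite{RT}. Extending such bounds to learning follows~\cite{BHLR}, and using one learner per slot follows~\cite{RKJ}.

\subsection{Organization of the paper}

Section~\ref{sec:model} defines lossy flow games. Section~\ref{sec:budget} treats budgets and Section~\ref{sec:price} treats prices. Metric games are the subject of Section~\ref{sec:metric}. Section~\ref{sec:limits} contains the negative results, and Section~\ref{sec:conc} lists open questions.

\section{Model}
\label{sec:model}

There is a set $V$ of $n$ users and a set $P$ of $p$ subjects, each identified with its producer. The $N=n+p$ elements of $V\cup P$ are the \emph{nodes}. User $u$ has a nonempty interest set $S_u\subseteq P$. She gives a value $W_u(s)\ge1$ to each $s\in S_u$ and value $0$ to other subjects. We write $\sigma_u=\sum_sW_u(s)$, $\sigma=\max_u\sigma_u$ and $V_s=\{u:s\in S_u\}$. A game has \emph{unit values} if all nonzero values equal $1$.

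A strategy $F_u$ is a list of $\Delta_u$ \emph{links}, each from a node other than $u$ to $u$. Repetitions are allowed, and $\Delta_u$ is the \emph{budget} of $u$. Given a configuration $F=(F_u)_{u\in V}$ and an item on subject $s$, each link is open independently with probability $\theta$. The set $X_s$ of \emph{holders} consists of $s$ and the users reachable from $s$ by an open path whose users all lie in $V_s$. The utility of $u$ is
\[
U_u(F)=\sum_s W_u(s)\,\Prob(u\in X_s\mid F).
\]
The \emph{welfare} is $\sum_uU_u$, which is at most the \emph{demand} $\sum_u\sigma_u$. For $\theta=1$ repetitions are useless and we recover the game of~\cite{HMV}, which we call \emph{reliable}. Unless stated otherwise, $0<\theta<1$.

The configuration may be random, and probabilities then include its randomness. The \emph{miss rate} of $u$ is
\[
m_u=\max_{s\in S_u}\Prob(u\notin X_s).
\]
User $u$ is \emph{$\eta$-stable} if, for every index $i$ and node $y$, replacing her $i$th link by a link from $y$ raises her expected utility by at most $\eta$. We say \emph{stable} when $\eta=0$. All users are stable in any pure, mixed or correlated equilibrium. Nash equilibria may be mixed unless we call them pure, so they always exist.

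An \emph{overlay} for a set $K\subseteq V$ is an undirected graph on $K\cup P$ with the following property: for all $u\in K$ and $s\in S_u$, there is a path from $s$ to $u$ whose inner vertices are users $v$ with $W_v(s)\ge W_u(s)$. We write $y\sim u$ for adjacency in the overlay. With unit values, any reliable configuration that serves everybody becomes an overlay for $V$ when orientations are forgotten. Conversely, everybody is served if each user follows her overlay neighbors by reliable links. The overlay appears only in the analysis and does not restrict the users.

\section{Arbitrary interests}
\label{sec:budget}

\subsection{Price of anarchy}

Fix $\delta\in(0,1)$ and let $\ell_u=\ln(e\sigma_u/\delta)$.

\begin{theorem}
\label{th:budget}
Let $K\subseteq V$ have an overlay in which each $u\in K$ has at most $d_u$ neighbors. Suppose that each $u\in K$ is $\eta$-stable and has budget $\Delta_u\ge C_\theta\, d_u\ell_u$. Then, whatever the other users do,
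\[
\sum_{u\in K}d_u\,m_u\ \le\ \sum_{u\in K}d_u\Bigl(\delta+\frac{\eta\,\ell_u}{\theta}\Bigr).
\]
\end{theorem}

Take $K=V$, $d_u=d$ and $\eta=0$. Then the average miss rate is at most $\delta$ in every equilibrium. With $\delta=\varepsilon/n$, a budget of at least $C_\theta\, d\ln(en\sigma/\varepsilon)$ makes \emph{every} miss rate at most $\varepsilon$, so the price of anarchy is at most $1/(1-\varepsilon)$.

The proof runs as follows. A stable user who misses a subject keeps only links that are at least as useful as a link from its producer. A useful link, when it fails, often lies on the boundary of a cascade. Large budgets thus force large boundaries, and large boundaries force cascades to have high entropy. But a cascade is described by listing the overlay edges with exactly one informed endpoint, and each of these is a link that somebody would like to add. The two estimates are compatible only if no new link is worth much to the average user.

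We need some notation. Merge the links from $y$ to $u$ into one \emph{arc}, and let $x_{yu}$ be their number multiplied by $\ln\frac1{1-\theta}$. Given $F$, arcs are closed independently, with probabilities $e^{-x_{yu}}$. Write $x(A,B)=\sum_{y\in A,\,u\in B}x_{yu}$. Define
\begin{gather*}
q_s(y,u)=\Prob(y\in X_s,\ u\notin X_s),\\
g(y,u)=\sum_sW_u(s)\,q_s(y,u),\qquad \lambda_u=\max_y g(y,u).
\end{gather*}
We call $g(y,u)$ the \emph{envy} of $u$ for $y$. Taking $y$ to be a producer shows that $m_u\le\lambda_u$. Let $g_F$ be the envy conditional on $F$, and put
\begin{equation}
\label{eq:Z}
Z_u=\E\sum_y x_{yu}\,g_F(y,u)=\sum_sW_u(s)\,\E\, x(X_s,\{u\}\setminus X_s).
\end{equation}
Three lemmas estimate $Z_u$. Only the first involves selfishness.

\begin{lemma}
\label{lem:stable}
Adding a link from $y$ to $u$ raises $U_u(F)$ by $\theta g_F(y,u)$. Removing an existing one lowers it by $\frac{\theta}{1-\theta}g_F(y,u)$. If $u$ is $\eta$-stable, then $\Delta_u(\lambda_u-\eta/\theta)\le C_\theta Z_u$.
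\end{lemma}

\begin{proof}
Let $X_s^{-u}$ be the set of holders when all links into $u$ are deleted. For $s\in S_u$, user $u$ misses $s$ exactly when all arcs from $X_s^{-u}$ to $u$ are closed, and in that case $X_s=X_s^{-u}$. Hence
\begin{align}
U_u(F)&=\sigma_u-\sum_sW_u(s)\,\E\bigl[e^{-x(X_s^{-u},\{u\})}\bigm|F\bigr],\label{eq:U}\\
g_F(y,u)&=\sum_sW_u(s)\,\E\bigl[\mathbf 1_{y\in X_s^{-u}}\;e^{-x(X_s^{-u},\{u\})}\bigm|F\bigr].\label{eq:g}
\end{align}
On the event $y\in X_s^{-u}$, adding a link from $y$ multiplies the exponential by $1-\theta$, and removing one divides it by $1-\theta$. This proves the first two claims.

By~\eqref{eq:g}, removing a link of $u$ does not decrease her envy for any node. Let $y_i$ be the source of her $i$th link. Replacing it by $y$ therefore gains at least $\theta g_F(y,u)-\frac\theta{1-\theta}g_F(y_i,u)$. Take expectations, with $y$ attaining $\lambda_u$. Stability gives $\E\, g_F(y_i,u)\ge(1-\theta)(\lambda_u-\eta/\theta)$. Now sum over $i$ and multiply by $\ln\frac1{1-\theta}$.
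\end{proof}

Let $\Ent$ denote Shannon entropy, with natural logarithms.

\begin{lemma}
\label{lem:entropy}
For every subject $s$ and every set $T\subseteq V_s$,
\[
\E\,x(X_s,T\setminus X_s)\le \Ent(X_s\cap T).
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ record $F$ and the states of all arcs whose head is outside $T$. For $A\subseteq T$, let $\bar A$ consist of $A\cup\{s\}$ and the nodes reachable from this set by open paths whose later vertices all lie in $V_s\setminus T$. The set $\bar A$ is determined by $A$ and $\mathcal G$.

Suppose that $X_s\cap T=A$. Clearly $\bar A\subseteq X_s$. Cutting a path from $s$ at its last vertex in $T\cup\{s\}$ shows that $X_s\subseteq\bar A$. So $X_s=\bar A$, and all arcs from $\bar A$ to $T\setminus A$ are closed. The states of these arcs are not recorded in $\mathcal G$. Therefore
\[
\Prob(X_s\cap T=A\mid\mathcal G)\le e^{-x(\bar A,\,T\setminus A)}.
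\]
Take negative logarithms, evaluate at the realized set $A=X_s\cap T$, and average. We obtain
\[
\E\,x(X_s,T\setminus X_s)\le\Ent(X_s\cap T\mid\mathcal G)\le\Ent(X_s\cap T).\qedhere
\]
\end{proof}

Let $\varphi(q)=q\ln(e/q)$ on $[0,1]$, with $\varphi(0)=0$. A bit of mean $q$ has entropy at most $\varphi(q)$, since $-(1-q)\ln(1-q)\le q$. The function $\varphi$ is nonnegative and concave, hence subadditive. Its tangent at $e^{-t}$ gives
\begin{equation}
\label{eq:tangent}
\varphi(q)\le tq+e^{-t}\qquad(t\ge0).
\end{equation}

\begin{lemma}
\label{lem:overlay}
For every random configuration and every overlay for $K$,
\[
\sum_{u\in K}Z_u\le\sum_{u\in K}\ \sum_{y\sim u}\bigl((\ell_u-1)\,g(y,u)+\delta\bigr).
\]
\end{lemma}

\begin{proof}
Fix $s$ and $\tau>0$, and let $T=\{u\in K:W_u(s)\ge\tau\}$. The overlay induces a connected graph on $T\cup\{s\}$. For each edge $\{y,u\}$ of that graph, consider the bit that says whether exactly one endpoint is a holder. Since $s$ is always a holder, these bits determine $X_s\cap T$.

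The bit of an edge between two users has entropy at most $\varphi(q_s(y,u))+\varphi(q_s(u,y))$. The bit of an edge $\{s,u\}$ has entropy at most $\varphi(q_s(s,u))$. Lemma~\ref{lem:entropy} and subadditivity of entropy thus give
\[
\sum_{u\in T}\E\,x(X_s,\{u\}\setminus X_s)\le\sum_{u\in T}\ \sum_{y\sim u}\varphi(q_s(y,u)).
\]
Integrating over $\tau>0$ gives each $u\in K$ the weight $W_u(s)$ on both sides. Summing over $s$, we get
\[
\sum_{u\in K}Z_u\le\sum_{u\in K}\ \sum_{y\sim u}\ \sum_sW_u(s)\,\varphi(q_s(y,u)).
\]
Apply~\eqref{eq:tangent} with $t=\ell_u-1$, for which $\sigma_ue^{-t}=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:budget}]
For $u\in K$ we have $d_u\ell_u(\lambda_u-\eta/\theta)\le Z_u$. This is trivial if the left side is negative, and otherwise follows from Lemma~\ref{lem:stable} and the bound on $\Delta_u$. Lemma~\ref{lem:overlay} now yields
\[
\sum_{u\in K}d_u\ell_u(\lambda_u-\eta/\theta)\le\sum_{u\in K}d_u\bigl((\ell_u-1)\lambda_u+\delta\bigr).
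\]
After cancellation, $\sum_{u\in K}d_u\lambda_u\le\sum_{u\in K}d_u(\delta+\eta\ell_u/\theta)$. Finally $m_u\le\lambda_u$.
\end{proof}

\subsection{Dynamics and pure equilibria}

Selfish moves can cycle in heterogeneous flow games~\cite{HMV}. Theorem~\ref{th:budget} does not need them to stop. Let play proceed in rounds. In each round all users choose their links simultaneously, and one item per subject is issued. Each user observes only the total value she receives.

We use the bandit algorithm Exp3 \cite[Theorem~3.1]{BC}. Over $T$ rounds, with at most $N$ actions and rewards in $[0,1]$ that may depend on past play, its expected total reward is at least that of any fixed action minus $\sqrt{2TN\ln N}$.

\begin{proposition}
\label{prop:learn}
Take the overlay and budgets of Theorem~\ref{th:budget}. Let each $u\in K$ choose each of her links by a separate copy of Exp3, rewarded with the value she receives divided by $\sigma$. If
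\[
T\ge 2\Bigl(\frac{\sigma\ln(e\sigma/\delta)}{\theta\delta}\Bigr)^2N\ln N,
\]
then the configuration of a uniformly random round among the $T$ rounds satisfies $\sum_{u\in K}d_um_u\le2\delta\sum_{u\in K}d_u$.
\end{proposition}

\begin{proof}
For the copy in charge of link $i$ of $u$, the reward of action $y$ is the value that $u$ would receive with this link replaced by a link from $y$, divided by $\sigma$. The regret bound therefore says that $u$ is $\eta$-stable in a random round, with $\eta=\sigma\sqrt{2N\ln N/T}$. The choice of $T$ makes $\eta\ell_u/\theta\le\delta$.
\end{proof}

Pure equilibria exist when attention is divisible. In the \emph{rate game}, user $u$ directly chooses real numbers $x_{yu}\ge0$ with sum $\Delta_u$, and arc $(y,u)$ is open with probability $1-e^{-x_{yu}}$. This describes a user who consults $y$ at Poisson rate $x_{yu}$, when posts stay visible for one unit of time.

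\begin{proposition}
Every rate game has a pure Nash equilibrium. If $K$ has an overlay with degrees at most $d_u$, and $\Delta_u\ge d_u\ell_u$ on $K$, then every pure Nash equilibrium satisfies $\sum_{u\in K}d_um_u\le\delta\sum_{u\in K}d_u$.
\end{proposition}

\begin{proof}
Formulas~\eqref{eq:U} and~\eqref{eq:g}, and Lemmas~\ref{lem:entropy} and~\ref{lem:overlay}, hold for arbitrary $x\ge0$. Strategy sets are compact and convex, utilities are continuous, and by~\eqref{eq:U} each is concave in its user's strategy. Such a game has a pure equilibrium~\cite{Rosen}. Moreover $\partial U_u/\partial x_{yu}=g(y,u)$. At equilibrium, $x_{yu}>0$ thus implies $g(y,u)=\lambda_u$, so $Z_u=\Delta_u\lambda_u\ge d_u\ell_u\lambda_u$ on $K$. We conclude as in Theorem~\ref{th:budget}.
\end{proof}

\section{Cost of connections}
\label{sec:price}

Theorem~\ref{th:budget} needs attention to be available where some overlay uses it. We now let users decide how much attention to spend.

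A link from $y$ to $u$ has a cost $c(y,u)\ge1$, equal to $1$ when $y$ is a producer. This covers the costs $1+\alpha_u|S_y\setminus S_u|$ used in~\cite{HMV} to account for unwanted news. In the \emph{priced game}, $u$ chooses any finite list $F_u$ of links, of total cost $c(F_u)$. Her payoff is $U_u(F)-\theta\delta\,c(F_u)$. The empty list strictly dominates all but finitely many strategies, so Nash equilibria exist.

\begin{theorem}
\label{th:price}
In every Nash equilibrium of a priced game, $m_u\le\delta$ for all users $u$. Moreover, for every overlay for $V$,
\[
\E\sum_{u}c(F_u)\le C_\theta\sum_u\ell_u\sum_{y\sim u}c(y,u).
\]
With unit values and unit costs, the expected number of links is thus at most $2C_\theta\ln(e\sigma/\delta)\,L^*$, where $L^*$ is the least number of links in a reliable configuration that serves everybody.
\end{theorem}

\begin{proof}
Adding a link is not profitable, so Lemma~\ref{lem:stable} gives $g(y,u)\le\delta c(y,u)$. Applied to producers, this yields $m_u\le\delta$.

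Every list played with positive probability is a best response, so removing one of its links $(y,u)$ is not profitable either. Hence $\E[g_F(y,u)\mid F_u]\ge(1-\theta)\delta c(y,u)$. Summing over links and averaging, we get $\delta\,\E\,c(F_u)\le C_\theta Z_u$. By Lemma~\ref{lem:overlay} and $c\ge1$,
\[
\sum_uZ_u\le\delta\sum_u\ell_u\sum_{y\sim u}c(y,u).
\]
This proves the inequality. For the last claim, an optimal reliable configuration gives an overlay whose degrees sum to at most $2L^*$.
\end{proof}

\section{Structured interest sets}
\label{sec:metric}

In a metric flow game~\cite{HMV}, user $u$ has a center $s_u$ and a radius $R_u$ in a metric space containing $P$. We write $|ab|$ for distances and $B(a,\rho)$ for the set of subjects within distance $\rho$ of $a$. Then $S_u=B(s_u,R_u)$, and $W_u(s)=f(|s_us|)$ on $S_u$ for a non-increasing function $f$. Let $R=\max_uR_u$. We assume the following, for some $r>0$ and integers $\gamma,\kappa$.
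\begin{enumerate}
\item Every ball is covered by $\gamma$ balls of half its radius.
\item Every subject is within distance $r$ of the center of a user of radius at least $r$.
\item Every ball of radius $r$ contains at most $\kappa$ subjects.
\item If $|s_us_v|<3R_u/2+r$, then $R_v\ge R_u/2+r$.
\item For every subject $t$ and $\rho\ge r$, we have $|B(t,2\rho)|\le\gamma|B(t,\rho)|$.
\end{enumerate}
The first four conditions are assumed in the main theorem of~\cite{HMV}. The fifth, bounded growth, is used there only in the discussion of costs. We impose neither expertise filtering nor nearest-subject priority.

\begin{proposition}
Under conditions 1--5 there is a constant $C=C(\theta,\gamma,\kappa)$ with the following property, for all $\varepsilon\in(0,1)$. If all users are stable and have budget at least $C\,(1+\log\frac Rr)\log\frac{2n\sigma}{\varepsilon}$, then $m_u\le\varepsilon$ for every user $u$.
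\end{proposition}

\begin{proof}
For each subject $t$, choose a \emph{representative} $v(t)$ as in condition~2. Let $K$ be the set of representatives. Each of them represents at most $\kappa$ subjects. We adapt the multiscale construction of~\cite{HMV} so as to balance followers within $K$.

\paragraph{Contacts:}
Each user $u$ takes as contacts the at most $\gamma^2\kappa$ producers in $S_u\cap B(s_u,4r)$. Consider now a scale $\rho\in\{4r,8r,\dots\}$ with $\rho<R_u$. Partition the subjects of $S_u$ at distance in $(\rho,2\rho]$ from $s_u$ into at most $\gamma^4$ cells of diameter at most $\rho/4$. In each cell mark a subject $t$, choose some $t'\in B(t,\rho/4)$, and make $v=v(t')$ a contact of $u$.

We have $|s_us_v|\le R_u+\rho/4+r$, so condition~4 gives $R_v\ge\rho/2+r$. Every subject $s$ of the cell satisfies $|s_vs|\le\rho/2+r\le\rho<|s_us|$. Thus $v$ is interested in $s$ and strictly closer to it than $u$. By induction on distance, the contacts of the users in $K$ form an overlay for $K$.

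\paragraph{Degree bound:}
Fix $\rho$, and let each cell of a user in $K$ spread a unit mass uniformly over its ball $B(t,\rho/4)$. If it gives mass to $t'$, its user represents a subject in $B(t',3\rho)$. So at most $\gamma^4|B(t',3\rho)|$ cells give mass to $t'$. By condition~5, each gives at most $\gamma^4/|B(t,4\rho)|\le\gamma^4/|B(t',3\rho)|$. The total mass on $t'$ is at most $\gamma^8$. By integrality of flows, these cells can make their choices so that no subject is chosen more than $\gamma^8$ times. Hence some $d=O(\kappa\gamma^8(1+\log\frac Rr))$ bounds both the users' degrees in the overlay and the number of contacts of every user.

\paragraph{Miss rates:}
Let $t=\ln(2\sigma/\varepsilon)$ and $\varepsilon'=\varepsilon/(2t\sigma)<\varepsilon$. For $C$ large enough, Theorem~\ref{th:budget} with $\delta=\varepsilon'/n$ gives $m_v\le\varepsilon'$ for all $v\in K$.

For $w\notin K$, let $\mu=\sum_sW_w(s)\Prob(w\notin X_s)$. Each subject of $S_w$ is held with probability at least $1-\varepsilon'$ by a fixed contact of $w$, so $\mu\le d\lambda_w+\sigma\varepsilon'$. Lemma~\ref{lem:entropy} with $T=\{w\}$ and~\eqref{eq:tangent} give
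\[
Z_w\le t\mu+\varepsilon/2\le td\lambda_w+\varepsilon .
\]
Since $\Delta_w\ge C_\theta d(t+1)$, Lemma~\ref{lem:stable} gives $Z_w\ge d(t+1)\lambda_w$. Hence $m_w\le\lambda_w\le\varepsilon$.
\end{proof}

Condition~5 served only to balance followers. Without it, the contacts of all users still form an overlay for $V$. Under conditions 1--4 and unit costs, Theorem~\ref{th:price} therefore bounds the average number of links per user in the priced game by $O((1+\log\frac Rr)\log\frac{e\sigma}\delta)$.

\section{Limits of self-organization}
\label{sec:limits}

\subsection{Sublogarithmic budgets}

Consider $n=p$ users who all want all subjects, with unit values. A ring with one producer attached to each user is an overlay of degree $3$, and $L^*\le2n$.

\begin{proposition}
In this game, if all budgets equal $\Delta$, every Nash equilibrium gives each user utility at most $(\Delta+1)(1-\theta)^{-\Delta}$. In the priced game with unit costs, every list played at equilibrium has a length $k$ with $k(1-\theta)^{-k}\ge(1-\delta)p/\delta$.
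\end{proposition}

For fixed $\theta$, the logarithm in Theorems~\ref{th:budget} and~\ref{th:price} is thus necessary, even for delivering half of the subjects.

\begin{proof}
Let $h_u$ be the largest expected number of subjects held by a node when the links into $u$ are deleted. A list of $k$ links gives $u$ utility at most $kh_u$. By~\eqref{eq:g}, some additional link would gain at least $\theta(1-\theta)^kh_u$.

With budgets, all utilities vanish unless some user $u$ sometimes follows a producer. That link is worth at most $\theta$ and she does not replace it, so $h_u\le(1-\theta)^{-\Delta}$. Her utility is at most $\Delta h_u$. Any other user holds a subject only if she holds it without $u$ or $u$ holds it, so her utility is at most $(\Delta+1)h_u$.

With prices, a best response of length $k$ has $(1-\theta)^kh_u\le\delta$. It also has utility at least $(1-\delta)p$, as otherwise some producer would be worth adding. Hence $kh_u\ge(1-\delta)p$.
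\end{proof}

\subsection{Reliable links}

\begin{proposition}
Let $\theta=1$, let $r$ be prime and let $3\le\Delta\le r$. There is a game with unit values, $2r^2$ users of budget $\Delta$ and an overlay of degree at most $4$, in which the whole demand can be met but some pure Nash equilibrium meets at most a fraction $2\Delta/r$ of it. There is also a priced game with unit values, unit costs and $2r^2$ users that has a pure Nash equilibrium with at least $rL^*/3$ links.
\end{proposition}

\begin{proof}
The users are the $r^2$ \emph{points} of $\mathbb F_r^2$ and $r^2$ \emph{experts}. Each of the $r\Delta$ lines of slope $0,\dots,\Delta-1$ is a subject, wanted by its points and by all experts. There are $r^2$ further \emph{common} subjects, wanted by all points.

A planner arranges the experts in one ring and the points in another. She assigns the producers of lines to distinct experts and those of common subjects to distinct points. She also lets the points follow distinct experts. This serves everybody with in-degree at most $3$ and degree at most $4$.

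In the equilibrium, each line is routed from its producer through its points, in the order $0,\dots,r-1$ of the first coordinate. The experts form a ring, and each of the $r$ points of the last column is followed by a different expert. Experts fill their budgets by repeating links. They receive everything they want. A point spends $\Delta$ links and receives her $\Delta$ lines.

Delete the links into a point $u$. A line through $u$ is then held only by its producer and its earlier points, and common subjects are held only by their producers. Two lines through $u$ have no other common point. So no node holds two subjects of $S_u$, and $u$ cannot improve. The welfare is $r^2\Delta+r^3\Delta$, while the demand is at least $r^4$.

For the priced game, take $\Delta=r$ and remove the common subjects and the repeated links. Then $L^*\le3r^2$, while the points use $r^3$ links. A link costs $\delta<1$ and brings a point at most one subject, so points cannot improve. An expert with one link already receives everything. An expert with two links is the only way into the ring for the lines through her point, so she cannot receive everything with fewer links. Dropping to one link or to none loses more than it saves.
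\end{proof}

For $\theta=1/2$, the first game has average miss rate at most $\delta$ in every equilibrium as soon as $\Delta\ge12\ln(2er^2/\delta)$.

\subsection{Weaker benchmarks}

An overlay must respect values, and its degrees count followers. Neither requirement can be omitted from Theorem~\ref{th:budget}.

For the first, let the subjects be the points of $\mathbb F_r^2$ and the users its $r^2$ non-vertical lines, with budget $\Delta<r$. Each user gives value $W=\Delta/(1-\theta)$ to her own points and value $1$ to all others. A reliable ring of degree $3$ serves everybody. Now let each user follow the producers of $\Delta$ of her own points, which brings her $\theta W$ per link. A link from another user is worth at most $\theta^2(W+\Delta)\le\theta W$. This is therefore an equilibrium, and it meets at most a fraction $\Delta/r$ of the demand.

The second requirement is needed even with unit values.

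\begin{proposition}
\label{prop:followers}
Fix $\theta\in(0,1)$. For infinitely many $\Delta$, there is a game with unit values, budgets $\Delta$ and $N\le\Delta^{O(1)}$ nodes with the following two properties. A reliable configuration of in-degree $O(\theta^{-6})$ serves everybody. Some Nash equilibrium meets at most a fraction $1/\Delta$ of the demand.
\end{proposition}

\begin{proof}
Let $k=\lceil8/\theta^3\rceil$, $h\ge7$, $\Delta=k^{h-3}$ and $M=k\Delta$. Note that $k^{h+1}\le\Delta^2$. Let $r$ be a sufficiently large fixed power of $\Delta$, and let $J=kM^2r$.

\paragraph{The game:}
Subjects are partitioned into \emph{bundles} of size at most $\Delta^2$. Each bundle has its own \emph{team}. The team consists of the producers of the bundle, a \emph{collector} who wants exactly the bundle, and at most $\Delta$ \emph{assistants}, whose interest sets partition the bundle into parts of size at most $\Delta$.

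The other users are called \emph{main}. They occupy $J$ complete $k^2$-ary trees of height $h$, with one user at each internal vertex and $hM$ users at each leaf. Leaves have height $0$. A main user of height $j$ \emph{owns}, and wants, $M$ bundles of size $k^{j+1}$.

For $j\ge1$ these bundles have no other owner. Each is sent down the tree from its owner, and is split as evenly as possible among the children at every step. A subject is wanted by all users on its route, including all those at its leaf. A user of height $i<j$ thus wants at most $\lceil k^{j+1-2(j-i)}\rceil\le k^i$ subjects of such a bundle.

Leaf users take their bundles from a \emph{pool} of bundles $Y_{a,b}$ of size $k$, where $0\le a<M$ and $0\le b<Mr$. The pool has $J$ subjects, and every root wants all of them. For our large $r$ there are $Jk^{2h}hM\le r^2$ leaf users. Give them distinct pairs $(\alpha,\beta)\in\{0,\dots,r-1\}^2$, and let user $(\alpha,\beta)$ own the bundles $Y_{a,\alpha+\beta a}$. Two leaf users then share at most one bundle. Clearly $N\le\Delta^{O(1)}$.

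\paragraph{The planner:}
The roots gather the pool along a ring, following one producer each. The users of a leaf likewise gather the at most $hM$ subjects routed to it, and each also follows a root. An internal user follows one user at each child. Collectors and assistants follow the owner of their bundle, or a root in the case of the pool. Everybody is served with in-degree at most $k^2+2$.

\paragraph{The equilibrium:}
Forbid main users to follow any member of the team of a bundle they do not own, and forbid roots to follow leaf users. Take any Nash equilibrium of this restricted game. Roots receive no pool subject, so a demand of $J^2$ is unmet. The remaining demand is at most $J\Delta^{c}$, for an absolute constant $c$ that does not depend on $r$. For $r\ge\Delta^{c+1}$ the welfare is as claimed. It remains to show that nobody gains by using forbidden links.

First, the collector of a bundle of size $\Lambda$ has utility $z\ge\theta^2\Lambda/2$. Indeed, each assistant could follow all her producers, so the assistants' utilities sum to at least $\theta\Lambda$. When the links into the collector are deleted, they still sum to at least $\theta\Lambda-z$. The collector could follow all the assistants, so $z\ge\theta(\theta\Lambda-z)$.

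Now fix a main user $u$ of height $j$, and put $\Lambda=k^{j+1}$. A forbidden link brings her at most $\Lambda/k$ subjects. For links from teams this holds by construction. For a link from a leaf user to a root, the two users have at most $M(k+1)\le k^h$ common interests.

When the links into $u$ are deleted, each node can hold subjects from at most one bundle owned by $u$, and this bundle is determined by the node. For $j\ge1$, this is because her bundles then stay within their teams. For $j=0$, it is because roots hold no pool subject and leaf users share at most one bundle. Say that a link of $u$ from this node \emph{touches} this bundle. Any strategy of $u$ touches at most a fraction $\Delta/M=1/k$ of her bundles, and brings her nothing from the others.

Let $F'_u$ be a strategy with a forbidden link. Replace that link by a link from the collector of a uniformly random bundle $Y$ owned by $u$. Draw $F$ from the restricted equilibrium. With probability at least $1-2/k$, neither $F_u$ nor $F'_u$ touches $Y$. In that case, what the collector holds under $F$ does not pass through $u$, and $F'_u$ brings $u$ none of it. The new link therefore gains, in expectation, at least
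\[
\theta\Bigl(\frac{\theta^2}2-\frac2k\Bigr)\Lambda\ge\frac{2\Lambda}k,
\]
while the old one was worth at most $\Lambda/k$. So no best response uses a forbidden link, and the restricted equilibrium is an equilibrium of the full game.
\end{proof}

\section{Concluding remarks}
\label{sec:conc}

Losses make a user value a second path to news that she usually receives. This is enough for selfish users to match any overlay with a logarithmic factor more attention. Random loss can also be read as a filtering rule of the kind sought in~\cite{HMV}, and one that needs no knowledge of interests or expertise.

Several questions remain open. Proposition~\ref{prop:learn} concerns time averages over polynomially many rounds, whereas the rules of~\cite{HMV} give convergence in logarithmically many. We do not know whether comparable speed is possible for arbitrary interests, or whether pure equilibria always exist when links are indivisible. We also do not know whether bounded growth can be dropped in Section~\ref{sec:metric} when budgets are fixed. Proposition~\ref{prop:followers} shows that a proof would have to use more than the existence of a network of small in-degree.

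\end{document}
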